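# Equally Expressive Formalisms for Representing Knowledge: When Can Equivalence Be Decidable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Jiang and Quan proved that intertranslatable knowledge representation formalisms with the padding property are recursively isomorphic. We ask what remains of this theorem for formalisms that are only equally expressive. Our test is whether equivalence of theories is decidable, which every recursive isomorphism preserves. We consider one yes/no query over finite databases with a binary predicate, and formalisms with semi-decidable query answering.

Under the closed-world assumption, there is a formalism for exactly the NP properties with computable union, computable intersection and decidable equivalence if and only if NP = coNP. With either operation alone, such a formalism exists unconditionally. First-order logic has a fragment that is closed under all Boolean connectives, is equally expressive on finite databases, and has polynomial-time equivalence. So the isomorphism theorem does not extend even to equally expressive Boolean-closed fragments of one logic.

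Under the open-world assumption, equivalence is undecidable in every formalism that is at least as expressive as Datalog and has computable intersection, even if Datalog cannot be translated into it. The same holds for union if all knowledge bases are closed under homomorphisms, but not at the expressive power of Datalog with inequality.

## Introduction

Formalisms for representing knowledge are usually compared by their expressive power, and greater expressive power is expected to make reasoning harder (Levesque and Brachman 1987). A familiar example is the problem of deciding whether two theories represent the same knowledge. It is undecidable for first-order logic on finite databases (Trakhtenbrot 1950) and for Datalog (Shmueli 1993). These theorems concern particular syntaxes, however. They leave open whether the same knowledge could be written in another language where the problem is decidable.

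Zhang, Jiang, and Quan (2025) gave a framework in which such questions can be posed for all formalisms at once. Their Theorem 4 states that two formalisms with the padding property are recursively isomorphic if each can be effectively translated into the other. They interpret it as showing that natural, equally expressive formalisms coincide up to compilation. Effective translation is a stronger hypothesis than equal expressive power. If the weaker hypothesis sufficed, the undecidability theorems above would hold for every syntax with padding.

For arbitrary formalisms it does not suffice, for a simple reason. One can keep a single contradiction and require every other sentence to record the size of one of its finite models. This preserves the expressive power of first-order logic and makes finite satisfiability trivial (Jaakkola 2021). But theories in such a language can no longer be conjoined effectively. We therefore study formalisms that have *joins* or *meets*, meaning that a theory for the union or the intersection of two knowledge bases can be computed.

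We make three contributions, all for a single yes/no query over a finite signature with a binary predicate. First, we give an exact criterion in the closed world. Suppose a formalism has decidable query answering, covers polynomial time, and is semantically closed under union and intersection. Then its expressive power can be combined with joins, meets and decidable equivalence exactly when it is closed under complement. The positive direction also applies to first-order logic, where it gives a counterexample to the stronger isomorphism theorem. Second, we prove lower bounds in the open world that need no translation from Datalog and no algorithm for query answering. Third, we construct formalisms with one connective, which show that the hypotheses of these lower bounds are needed.

The table records whether some formalism with exactly the given expressive power and the given connectives has decidable equivalence.

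| Expressive power | Joins | Meets | Both |
|---|---|---|---|
| Datalog (open world) | no | no | no |
| Datalog with $\neq$ (open world) | yes | no | no |
| NP, or coNP (closed world) | yes | yes | iff NP = coNP |
| First-order logic (closed world) | yes | yes | yes |

## Conventions and Notations

We write r.e. for recursively enumerable, and $W_e$ for the $e$-th r.e. set. A sequence $A_0,A_1,\dots$ of subsets of $\mathbb N$ is *uniformly recursive* if the relation $x\in A_e$ is decidable. For such a sequence, $y\le_k x$ means that $y\in A_e$ implies $x\in A_e$ for all $e<k$. We write $y\equiv_k x$ if $y\le_k x$ and $x\le_k y$. The relation $\equiv_k$ has finitely many classes.

Fix a finite signature $\sigma$ of predicates of positive arity that includes a binary predicate $E$. A *database* $D$ is a finite set of $\sigma$-facts over a countably infinite set of constants, and $|D|$ is its number of facts. Sentences and rules contain no constants, and quantifiers range over the constants occurring in $D$. We write $D\to D'$ if there is a homomorphism from $D$ to $D'$, and $D\sqcup D'$ for a union of disjoint copies.

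Fix an effective list $D_0,D_1,\dots$ containing one database of each isomorphism type, in order of nondecreasing size. An isomorphism-closed class of databases is identified with the set of indices of its members. A *tail* is a class $T_y=\{x:x\ge y\}$.

We use four classical results.

1. It is undecidable whether a first-order $\sigma$-sentence holds in some database, and likewise whether it holds in some finite structure (Trakhtenbrot 1950; see Abiteboul, Hull, and Vianu 1995).
2. Existential second-order logic defines exactly the isomorphism-closed classes in NP (Fagin 1974).
3. The set $\{e:W_e\text{ is finite}\}$ is not decidable with an oracle for the halting problem (Rogers 1967).
4. Write the accepting computations of a Turing machine as sequences of configurations, with every second configuration reversed. The strings that are not such computations form a context-free language (Hartmanis 1967; Hopcroft and Ullman 1979, Section 8.6).

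## Framework

We use the framework of Zhang, Jiang, and Quan (2025) with positive databases and with the query language generated by one proposition symbol $\mathit{Goal}$.

**Knowledge Bases.** For this query language, a knowledge base is determined by the databases from which it infers $\mathit{Goal}$. We take the database predicates to be either all closed-world or all open-world. The closure conditions of the framework then become the following.

**Definition 1.** A *closed-world knowledge base (KB)* is a class of databases closed under isomorphisms. An *open-world KB* is a class of databases closed under isomorphisms and under adding facts.

**Formalisms.** The next definition applies in both settings.

**Definition 2.** A *quasi knowledge representation formalism (qKRF)* is a mapping $\Gamma$ from a recursive set of strings, called *theories*, to KBs. It is a *KRF* if the relation $D\in\Gamma(\pi)$ is r.e., and a *recursive KRF* if this relation is decidable. Two qKRFs are *equally expressive* if they have the same range.

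A *reduction* from $\Gamma$ to $\Gamma'$ is a recursive function $p$ with $\Gamma(\pi)=\Gamma'(p(\pi))$ for all theories $\pi$. A bijective reduction is a *recursive isomorphism*. A formalism has the *padding property* if, given any theory, one can effectively list infinitely many theories for the same KB.

**Connectives and Equivalence.** The union of two KBs is the least KB containing both. Their intersection records the conclusions they share.

**Definition 3.** A qKRF $\Gamma$ *has joins* if there is a recursive operation $\vee$ on theories with $\Gamma(\pi\vee\omega)=\Gamma(\pi)\cup\Gamma(\omega)$. It *has meets* if there is such an operation $\wedge$ for intersection. Its *equivalence problem* is
$$\mathit{EQ}(\Gamma)=\{(\pi,\omega):\Gamma(\pi)=\Gamma(\omega)\}.$$

With either connective, inclusion between KBs reduces to equivalence. If $\Gamma$ reduces to $\Gamma'$ and $\mathit{EQ}(\Gamma')$ is decidable, then so is $\mathit{EQ}(\Gamma)$.

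**Example 1.** First-order logic, existential second-order logic and universal second-order logic are recursive closed-world KRFs, where a sentence represents the databases satisfying it. Datalog and Datalog$^{\neq}$, which allows inequalities in rule bodies, are recursive open-world KRFs, where a program represents the databases from which it derives $\mathit{Goal}$. All five have joins, meets and the padding property. Every Datalog KB is closed under homomorphisms.

## Closed-World KRFs

We first show that equivalence can always be made decidable when all Boolean operations are available. The idea is to replace the given KBs by other generators of the same Boolean algebra, chosen so that every nonempty combination has a witness known in advance. The proofs of all lemmas are in the appendix.

**Lemma 1.** *Let $A_0,A_1,\dots$ be uniformly recursive. One can compute numbers $x_0,x_1,\dots$ and Boolean combinations $C_0,C_1,\dots$ of the sets $A_e$ such that*

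1. *every $A_e$ is a Boolean combination of the sets $C_n$;*
2. *for all $N$, every nonempty Boolean combination of $C_0,\dots,C_N$ contains one of $x_0,\dots,x_N$.*

The combination in item 1 need not be computable from $e$.

**Theorem 1.** *Let $\Gamma$ be a recursive closed-world KRF whose range is nonempty and closed under union, intersection and complement. Some equally expressive recursive KRF has joins, meets, the padding property and a polynomial-time equivalence problem.*

*Proof.* List the theories of $\Gamma$, with repetitions if necessary, and apply Lemma 1 to their KBs. Consider a machine that works in stages. At stage $n$ it prints the expression for $C_n$ and the truth values of $x_i\in C_j$ for all $i,j\le n$. Let $t_n\ge n$ be the step at which stage $n$ ends.

Introduce a name of length at least $t_n$ for $C_n$, namely a fixed letter followed by $t_n$ ones. The new theories are the Boolean terms over these names, with their evident meaning. Their KBs lie in the range of $\Gamma$ by the closure assumption, and exhaust it by item 1 of the lemma. Query answering is decidable. Joins and meets are syntactic, and $\pi\mapsto\pi\vee\pi$ provides padding.

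Given two terms of total length $\ell$, run the machine for $\ell$ steps, and let $N$ be the last completed stage. The terms mention only $C_0,\dots,C_N$. By item 2, applied to their symmetric difference, they are equivalent iff they agree on $x_0,\dots,x_N$. The printed table decides this in polynomial time. ∎

For first-order logic, the new formalism can be a set of ordinary sentences with their usual semantics.

**Corollary 1.** *There is a polynomial-time recognizable set $F$ of first-order $\sigma$-sentences with the following properties over databases.*

1. *$F$ is closed under $\wedge$, $\vee$ and $\neg$.*
2. *Every first-order $\sigma$-sentence is equivalent to a member of $F$.*
3. *Satisfiability and equivalence for $F$ are decidable in polynomial time.*
4. *No recursive function of a sentence bounds the length of its shortest equivalent in $F$.*

*The same holds with finite $\sigma$-structures in place of databases.*

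*Proof.* In the preceding proof, the expression for $C_n$ is a first-order sentence $\chi_n$. Take as its name the sentence $\chi_n$ preceded by $2t_n$ negation signs, and let $F$ be the Boolean closure of these names. Items 1 and 2 follow.

For an input of length $\ell$, running the machine for $\ell$ steps yields every name that can occur in it. A bottom-up pass then finds the subformulas that belong to $F$ and their truth values at $x_0,\dots,x_N$. If a subformula can be parsed in several ways, all give its actual truth values. This proves recognizability and item 3.

If $\phi$ has an equivalent in $F$ of length at most $\ell$, then $\phi$ is satisfiable iff it holds in one of $D_{x_0},\dots,D_{x_\ell}$. So item 4 follows from Trakhtenbrot's theorem. For the last assertion, use an effective list of finite structures in place of $D_0,D_1,\dots$. ∎

Thus first-order logic and $F$ are equally expressive, both have padding and all Boolean connectives, and one is a sublanguage of the other. Yet they are not recursively isomorphic.

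Can the construction be carried out without complements? For formalisms that cover polynomial time, it cannot.

**Theorem 2.** *Let $\Gamma$ be a recursive closed-world KRF whose range is closed under union and intersection and contains every polynomial-time decidable KB. The following are equivalent.*

1. *The range of $\Gamma$ is closed under complement.*
2. *Some equally expressive KRF with joins and meets has a polynomial-time equivalence problem.*
3. *Some equally expressive KRF with joins and meets has an r.e. equivalence problem.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. Let $\Gamma'$ witness 3. Write $\mathcal R$ for the common range and $\sim$ for equivalence in $\Gamma'$. Fix theories $\bot$ and $\top$ of $\Gamma'$ for $\emptyset$ and $\mathbb N$. All finite and cofinite sets belong to $\mathcal R$, so $\mathcal R$ is closed under finite modifications.

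We begin with two properties of $\Gamma'$. Since $\{x\}\in\mathcal R$, we have
$$x\notin\Gamma'(\pi)\iff\exists\omega\,\big(x\in\Gamma'(\omega)\text{ and }\pi\wedge\omega\sim\bot\big).$$
The right side is r.e., so $\Gamma'$ is a recursive KRF. Moreover, the set
$$Z=\{\pi:\exists\omega\,(\pi\wedge\omega\sim\bot\text{ and }\pi\vee\omega\sim\top)\}$$
is r.e. It consists of the theories whose KB has its complement in $\mathcal R$.

Suppose now that $A\in\mathcal R$ and $\mathbb N\setminus A\notin\mathcal R$. Let $B_0,B_1,\dots$ be a uniformly recursive list of the complements of the members of $\mathcal R$. By closure under finite modifications, $A$ differs from each $B_i$ on infinitely many isomorphism types, and hence on arbitrarily large databases. So there is a recursive function $f$ such that, whenever $i\le m$, the classes $A$ and $B_i$ differ on some $D$ with $m\le|D|\le f(m)$. Let $t(m)$ be the maximum of $f(m)$ and the number of steps needed to compute $f(m)$.

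Call $m$ *active for $e$* if the machine enumerating $W_e$ produces a new element at step $m$. Define
$$P_e=\{D: m\le|D|\le t(m)\text{ for some }m\text{ active for }e\}.$$
To test a database of size $n$, run the enumeration through step $n$, and for each active $m\le n$ run the computation of $f(m)$ for $n$ steps. This determines whether $n\le t(m)$. Hence the classes $P_e$ are uniformly recursive and each is decidable in polynomial time. In particular, $A\cap P_e\in\mathcal R$.

If $W_e$ is finite, then $A\cap P_e$ is finite and its complement is in $\mathcal R$. If $W_e$ is infinite, then for every $i$ there is an active $m\ge i$. The class $A\cap P_e$ agrees with $A$ on all sizes from $m$ to $f(m)$, so it differs from $B_i$. In this case its complement is not in $\mathcal R$.

Equality of two effectively given recursive sets is decidable with a halting oracle. With that oracle we can therefore find, from $e$, a theory $\pi$ with $\Gamma'(\pi)=A\cap P_e$, and then decide whether $\pi\in Z$. This decides whether $W_e$ is finite, which is impossible. ∎

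**Corollary 2.** *There is a KRF with joins, meets and decidable equivalence that represents exactly the closed-world KBs in NP iff NP = coNP. The same holds for the closed-world KBs in coNP.*

*Proof.* By Fagin's theorem, Theorem 2 applies to existential and to universal second-order logic. If NP = coNP, both ranges are closed under complement. If either is closed under complement, then non-3-colorability of the relation $E$ is in NP, so NP = coNP. ∎

The corollary places no time bound on query answering, on the connectives or on the equivalence test.

## Open-World KRFs

Nontrivial open-world KBs have no complements, and the proof of Theorem 2 is not available for them. Here we obtain a lower bound from a single connective, and it holds for all qKRFs.

Undecidability is usually proved by computing a theory from an instance $n$ of the halting problem. We cannot do this, because there may be no translation into the formalism. Instead we fix theories for finitely many Datalog KBs. Inclusions and non-inclusions involving these KBs will force a sequence of unknown theories to count up to $n$.

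**Labeled Graphs.** Fix a Turing machine $M$ with input alphabet $\{1\}$ such that $H=\{n:M\text{ accepts }1^n\}$ is a complete r.e. set. Let $V_n\subseteq\Sigma^*$ be the set of its accepting computations on $1^n$, written as in the conventions. Thus $V_n\ne\emptyset$ iff $n\in H$.

A *graph* is a finite set of directed edges labeled by letters of $\Sigma$ or by four further letters $a_0,a_1,b,c$. Such graphs can be stored in the single predicate $E$.

**Lemma 2.** *There are maps $\mathit{view}$ from databases to graphs and $\mathit{db}$ from graphs to databases such that the edges of each label in $\mathit{view}(D)$ are defined by a conjunctive query, and*

1. *$\mathit{view}(\mathit{db}(G))=G$;*
2. *$\mathit{view}(D\sqcup D')=\mathit{view}(D)\sqcup\mathit{view}(D')$;*
3. *$G\to\mathit{view}(D)$ implies $\mathit{db}(G)\to D$.*

For a nonempty word $w$, let $[w]$ be the image under $\mathit{db}$ of a directed path labeled $w$. For $r\in\{0,1\}$, put
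$$\begin{aligned}
\mathit{len}_r(D)&=\{m:\mathit{view}(D)\text{ has a walk labeled }a_rb^ma_r\},\\
\mathit{run}(D)&=\{z\in\Sigma^*:\mathit{view}(D)\text{ has a walk labeled }czc\}.
\end{aligned}$$

With $s=1-r$, let $G_{r,m}$ be the disjoint union of three graphs:

- a path labeled $a_rb^ma_r$;
- a $b$-path $v_0,\dots,v_{m+2}$ with a $b$-loop at $v_{m+2}$, an $a_s$-edge from a fresh vertex to $v_0$, and an $a_s$-edge from $v_j$ to a fresh vertex for each $j\ne m+1$;
- a path labeled $cc$ whose middle vertex has a loop for every letter of $\Sigma$.

For the database $\mathit{db}(G_{r,m})$ we have
$$\mathit{len}_r=\{m\},\qquad\mathit{len}_{1-r}=\mathbb N\setminus\{m+1\},\qquad\mathit{run}=\Sigma^*.\tag{1}$$

**Lemma 3.** *For $r\in\{0,1\}$ and finite or cofinite $X\subseteq\mathbb N$, the following KBs are definable in Datalog.*

| KB | Condition on $D$ |
|---|---|
| $L_r(X)$ | $\mathit{len}_r(D)\cap X\neq\emptyset$ |
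| $\mathit{Run}$ | $\mathit{run}(D)\ne\emptyset$ |
| $\mathit{Extra}$ | $\mathit{len}_0(D)$ has at least two elements, or $\mathit{run}(D)\ne\emptyset$ |
| $\mathit{Next}_r$ | $m,m+1\in\mathit{len}_0(D)$ for some $m\equiv r\pmod 2$ |
| $\mathit{Bad}_r$ | $z\notin V_m$ for some $m\in\mathit{len}_r(D)$ and $z\in\mathit{run}(D)$ |
| $\mathit{Test}_r$ | $G_{r,m}\to\mathit{view}(D)$ for some $m$ |

We abbreviate $L_r(\mathbb N)$ to $L_r$, and write $r(i)$ for $i\bmod 2$.

**Theorem 3.** *Let $\Gamma$ be an open-world qKRF whose range contains every Datalog KB. Suppose that*

*(a) $\Gamma$ has meets, or*

*(b) $\Gamma$ has joins and all its KBs are closed under homomorphisms.*

*Then the halting problem is Turing reducible to $\mathit{EQ}(\Gamma)$.*

*Proof.* In each case we give conditions on KBs $K_0,\dots,K_n$ that can be satisfied in the range of $\Gamma$ iff $n\notin H$.

*Case (a).* The conditions are:

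- (M1) $K_0\subseteq L_0(\{0\})$;
- (M2) $K_i\subseteq L_0$ and $K_i\not\subseteq\mathit{Extra}$ for all $i\le n$;
- (M3) $K_i\cap K_{i+1}\subseteq\mathit{Next}_{r(i)}$ for all $i<n$;
- (M4) $K_n\cap\mathit{Run}\subseteq\mathit{Bad}_0$.

If $n\notin H$, take $K_i=L_0(\{i\})$. The database $[a_0b^ia_0]$ witnesses the non-inclusion in (M2), and (M4) holds because $V_n=\emptyset$. The other conditions are immediate.

Conversely, suppose the conditions hold. By (M2), choose $X_i\in K_i\setminus\mathit{Extra}$. Then $\mathit{len}_0(X_i)$ is a singleton $\{m_i\}$ and $\mathit{run}(X_i)=\emptyset$. By (M1), $m_0=0$.

Suppose $m_i=i$ and $i<n$. Since open-world KBs are closed under isomorphisms and adding facts, $X_i\sqcup X_{i+1}$ belongs to $K_i\cap K_{i+1}$. By (M3) and Lemma 2, the set $\{i,m_{i+1}\}$ equals $\{m,m+1\}$ for some $m$ with the parity of $i$. Hence $m=i$ and $m_{i+1}=i+1$. By induction, $m_n=n$.

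If there were some $z\in V_n$, the database $X_n\sqcup[czc]$ would have $\mathit{len}_0=\{n\}$ and $\mathit{run}=\{z\}$. It would belong to $K_n\cap\mathit{Run}$ but not to $\mathit{Bad}_0$, contrary to (M4). So $n\notin H$.

*Case (b).* The conditions are:

- (J1) $L_0(\mathbb N\setminus\{0\})\subseteq K_0$;
- (J2) $\mathit{Test}_{r(i)}\not\subseteq K_i$ for all $i\le n$;
- (J3) $L_{r(i+1)}\subseteq K_i\cup K_{i+1}$ for all $i<n$;
- (J4) $L_{r(n)}\cap\mathit{Run}\subseteq K_n\cup\mathit{Bad}_{r(n)}$.

If $n\notin H$, take
$$K_i=L_{r(i)}(\mathbb N\setminus\{i\})\cup L_{r(i+1)}(\{i+1\}).$$
Then (J1) is immediate, and by (1) the database $\mathit{db}(G_{r(i),i})$ witnesses (J2). For (J3), let $m\in\mathit{len}_{r(i+1)}(D)$. Then $D\in K_i$ if $m=i+1$, and $D\in K_{i+1}$ otherwise. For (J4), let $D\in\mathit{Run}$ and $m\in\mathit{len}_{r(n)}(D)$. Then $D\in K_n$ if $m\neq n$. Otherwise $D\in\mathit{Bad}_{r(n)}$, because $V_n=\emptyset$.

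Conversely, suppose the conditions hold. By (J2), choose $X_i\notin K_i$ and $m_i$ with $G_{r(i),m_i}\to\mathit{view}(X_i)$. Since $K_i$ is closed under homomorphisms, no database that maps to $X_i$ belongs to $K_i$. By (J1), $m_0=0$.

Suppose $m_{i+1}\ne m_i+1$ for some $i<n$, and let $s=r(i+1)$. By (1) and Lemma 2, the database $[a_sb^{m_{i+1}}a_s]$ maps to both $X_i$ and $X_{i+1}$. It therefore belongs to $L_s$ but not to $K_i\cup K_{i+1}$, contrary to (J3). Hence $m_n=n$.

If there were some $z\in V_n$, then $[a_{r(n)}b^na_{r(n)}]\sqcup[czc]$ would map to $X_n$. It would belong to $L_{r(n)}\cap\mathit{Run}$ but to neither $K_n$ nor $\mathit{Bad}_{r(n)}$, contrary to (J4). So $n\notin H$.

*The reduction.* Apart from the $K_i$, the conditions mention only finitely many Datalog KBs, independently of $n$. Here we count $L_0\cap\mathit{Run}$ and $L_1\cap\mathit{Run}$ as single KBs. Fix a theory of $\Gamma$ for each. Given theories for $K_0,\dots,K_n$, all conditions can be checked with the available connective and an oracle for $\mathit{EQ}(\Gamma)$. Searching through all tuples of theories shows that $\mathbb N\setminus H$ is r.e. in $\mathit{EQ}(\Gamma)$. As $H$ is r.e., it is decidable in $\mathit{EQ}(\Gamma)$. ∎

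The bound is tight, since inequivalence of Datalog programs is r.e. Because the theorem assumes nothing about query answering, it also has a purely algebraic consequence.

**Corollary 3.** *Neither the semilattice of Datalog KBs under union nor the semilattice of Datalog KBs under intersection is isomorphic to a computable semilattice.*

*Proof.* An isomorphism from a computable semilattice onto either one would be a qKRF satisfying (b) or (a). Its equivalence problem would be equality of strings. ∎

## KRFs with One Connective

Theorem 2 uses both connectives, and case (b) of Theorem 3 uses closure under homomorphisms. We now show that both hypotheses are needed.

The idea is to let a theory specify its KB only on an initial segment of the list $D_0,D_1,\dots$. One fixed rule extrapolates to all later databases, so two theories can be compared on a finite segment. The rule must reproduce every KB from a sufficiently long segment. It must also stay within the given expressive power when the segment is too short, and this is the harder requirement.

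**Lemma 4.** *Let $A_0,A_1,\dots$ be uniformly recursive. Suppose $\mathcal R=\{A_e:e\in\mathbb N\}$ is closed under union and intersection and contains $\emptyset$ and all tails. There is a recursive function $d$ with the following property. Define $A_{e,s}$ to agree with $A_e$ on $\{0,\dots,s\}$, and for $x>s$ let*
$$x\in A_{e,s}\iff\exists y<x\ \big(y\in A_{e,s}\text{ and }y\le_{d(x)}x\big).\tag{2}$$
*Then every $A_{e,s}$ belongs to $\mathcal R$, and for each $e$ we have $A_{e,s}=A_e$ for all sufficiently large $s$.*

**Theorem 4.** *Let $\Gamma$ be a recursive KRF, in either setting, whose range is closed under union and intersection and contains $\emptyset$ and all tails. Some equally expressive recursive KRF has joins, the padding property and decidable equivalence. If $\Gamma$ is closed-world and its range also contains the complements of all tails, the same holds with meets in place of joins.*

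*Proof.* Apply Lemma 4 to a list of the KBs of $\Gamma$. A new theory is a nonempty finite list of pairs $(e,s)$, and it represents the union of the corresponding sets $A_{e,s}$. By the lemma, this is an equally expressive recursive KRF. Concatenation gives joins, and repetition gives padding.

Given two theories, let $s^*$ be the largest second coordinate occurring in either. The recurrence (2) is preserved by unions, so both KBs satisfy it for all $x>s^*$. By induction on $x$, they are equal iff they agree on $\{0,\dots,s^*\}$.

For meets, apply the construction to the complements of the KBs of $\Gamma$, and then complement the meaning of every new theory. ∎

**Corollary 4.** *Some recursive KRF that is equally expressive with Datalog$^{\neq}$ has joins and decidable equivalence. For the closed-world KBs in NP, and for those in coNP, there is such a KRF with joins and another with meets.*

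*Proof.* Tails and their complements are decidable in polynomial time, which gives the second assertion. For the first, Datalog$^{\neq}$ defines $\emptyset$, and we must define $T_y$. A database belongs to $T_y$ iff it contains an isomorphic copy of some $D_x$ with $x\ge y$ and $|D_x|\le|D_y|+1$. There are finitely many such $D_x$, and each is detected by one rule with inequalities. ∎

This completes the table in the introduction.

## Conclusions and Related Work

Intertranslatability in Theorem 4 of Zhang, Jiang, and Quan (2025) cannot be replaced by equal expressive power, even if both formalisms have all Boolean connectives and one is a fragment of the other. One consequence of isomorphism, the undecidability of equivalence, does survive in the cases covered by Theorems 2 and 3. Greater expressive power can remove the obstruction: joins are compatible with decidable equivalence at the power of Datalog$^{\neq}$, but not at the power of Datalog.

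The formalisms constructed here are not meant for practical use. The polynomial bound in Theorem 1 comes from long names, and Corollary 1 shows a nonrecursive loss of succinctness. We have not treated richer query languages, and we do not know whether Theorem 2 remains true when its condition 3 allows qKRFs.

The closest earlier work is by Jaakkola (2021), who asked whether Trakhtenbrot's theorem depends on syntax and proposed closure under conjunction as the test. His Theorem 1.1 asserts that finite satisfiability is undecidable for every recursive fragment of first-order logic that is expressively complete on finite structures and effectively closed under conjunction. Corollary 1 contradicts that statement as written. His proof searches the fragment for a sentence equivalent, over words, to a given sentence about words. The search is effective if the fragment contains such a sentence in the vocabulary of words, which expressive completeness over a larger vocabulary does not guarantee. This objection does not apply if expressive completeness is required for each subvocabulary separately. Theorem 3 shares with his argument the idea of fixing theories in advance, but it requires no such search.

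Lemma 1 is a concrete version, with explicit witnesses, of the theorem of Odintsov and Selivanov (1989) that Boolean algebras with co-r.e. equality have computable copies. We claim no novelty for its algebraic content. The sets $P_e$ in Theorem 2 use the delayed diagonalization of Ladner (1975), and the comparison of index-set complexities is in the spirit of Hartmanis (1983). The encoding of grammars in Lemma 3 is the one used by Shmueli (1993), whose theorem concerns the standard syntax of Datalog.

Corollary 3 is analogous to Tennenbaum's (1959) theorem on models of arithmetic. Coding a set into existential statements about a structure is a standard method (Richter 1981), and distributive lattices without computable copies have been constructed before (Bazhenov et al. 2017). In Theorem 3 the structure is prescribed by a query language, and the bound for meets holds for every more expressive open-world formalism as well.

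## References

Abiteboul, S.; Hull, R.; and Vianu, V. 1995. *Foundations of Databases*. Addison-Wesley.

Bazhenov, N. A.; Frolov, A. N.; Kalimullin, I. Sh.; and Melnikov, A. G. 2017. Computability of distributive lattices. *Siberian Mathematical Journal* 58(6): 959–970.

Fagin, R. 1974. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, SIAM-AMS Proceedings 7, 43–73.

Hartmanis, J. 1967. Context-free languages and Turing machine computations. In *Proceedings of Symposia in Applied Mathematics* 19, 42–51.

Hartmanis, J. 1983. On Gödel speed-up and succinctness of language representations. *Theoretical Computer Science* 26: 335–342.

Hopcroft, J. E.; and Ullman, J. D. 1979. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley.

Jaakkola, R. 2021. An extension of Trakhtenbrot's theorem. arXiv:2112.14996.

Ladner, R. E. 1975. On the structure of polynomial time reducibility. *Journal of the ACM* 22(1): 155–171.

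Levesque, H. J.; and Brachman, R. J. 1987. Expressiveness and tractability in knowledge representation and reasoning. *Computational Intelligence* 3: 78–93.

Odintsov, S. P.; and Selivanov, V. L. 1989. Arithmetic hierarchy and ideals of enumerated Boolean algebras. *Siberian Mathematical Journal* 30(6): 952–960.

Richter, L. J. 1981. Degrees of structures. *Journal of Symbolic Logic* 46(4): 723–731.

Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Shmueli, O. 1993. Equivalence of Datalog queries is undecidable. *Journal of Logic Programming* 15(3): 231–241.

Tennenbaum, S. 1959. Non-Archimedean models for arithmetic. *Notices of the AMS* 6: 270.

Trakhtenbrot, B. A. 1950. Impossibility of an algorithm for the decision problem on finite classes. *Doklady Akademii Nauk SSSR* 70: 569–572.

Zhang, H.; Jiang, G.; and Quan, D. 2025. A theory of formalisms for representing knowledge. In *Proceedings of AAAI-25*. Extended version: arXiv:2412.11855.

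## Appendix: Detailed Proofs

### Proofs in Section "Closed-World KRFs"

*Proof of Lemma 1.* Let $x_0,x_1,\dots$ be a recursive sequence in which every number occurs infinitely often. By recursion, call $n$ *selected* if there is some $k\le n$ such that $x_j\not\equiv_kx_n$ for all selected $j<n$. In that case, let $k_n$ be the least such $k$, and let $C_n$ be the $\equiv_{k_n}$-class of $x_n$. Otherwise let $C_n=\emptyset$. Each $C_n$ is an effectively given Boolean combination of the sets $A_e$. The index $0$ is selected, and $C_0=\mathbb N$.

For $N,x\in\mathbb N$, let $\rho_N(x)$ be the largest $n\le N$ with $x\in C_n$. This index is selected.

*Claim 1. If $n=\rho_N(x)$, then $x$ and $x_n$ belong to the same sets among $C_0,\dots,C_N$.*

Both belong to $C_n$. Let $j\le N$ be another selected index.

- If $j>n$, then $x\notin C_j$ by the maximality of $n$, and $x_n\notin C_j$ by the choice of $k_j$.
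- If $j<n$ and $k_j\le k_n$, then $x\equiv_{k_j}x_n$, so both or neither belong to $C_j$.
- If $j<n$ and $k_j>k_n$, then $C_j$ lies within the $\equiv_{k_n}$-class of $x_j$. That class is disjoint from $C_n$ by the choice of $k_n$, so neither belongs to $C_j$.

This proves Claim 1, and hence item 2.

*Claim 2. For every $k$ there is an $N$ such that $x\equiv_kx_{\rho_N(x)}$ for all $x$.*

Every $\equiv_k$-class contains some $x_j$ with $j$ selected. Indeed, choose $n\ge k$ with $x_n$ in the class. Either $n$ is selected, or $x_j\equiv_kx_n$ for a selected $j<n$. Choose $N$ so large that every class has such an index $j\le N$.

Given $x$, let $j$ be the least selected index with $x_j\equiv_kx$, and let $n=\rho_N(x)$. The minimality of $j$ and of $k_j$ gives $k_j\le k$. Hence $x\in C_j$ and $j\le n$. If $j=n$, we are done. If $j<n$, then $x_j\not\equiv_{k_n}x_n$, while $x_n\equiv_{k_n}x$ and $x\equiv_kx_j$. This forces $k_n>k$, so $x_n\equiv_kx$. Claim 2 follows.

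Taking $k=e+1$ shows that $A_e$ is a union of fibers of $\rho_N$. Each fiber has the form $C_n\setminus(C_{n+1}\cup\dots\cup C_N)$, which proves item 1. ∎

### Proofs in Section "Open-World KRFs"

*Proof of Lemma 2.* Assign distinct odd primes to the labels. If the label $\lambda$ has prime $p$, let $\gamma_\lambda(x,y)$ be the conjunctive query with atoms
$$\begin{gathered}
E(z_1,z_2),\ \dots,\ E(z_{p-1},z_p),\ E(z_p,z_1),\qquad E(z_1,x),\ E(z_2,y),\\
E(x,x'),\ E(x',x),\qquad E(y,y'),\ E(y',y),
\end{gathered}$$
where all variables other than $x$ and $y$ are existentially quantified. The $\lambda$-edges of $\mathit{view}(D)$ are the answers to $\gamma_\lambda$ on $D$. To obtain $\mathit{db}(G)$, replace each $\lambda$-edge $(u,v)$ by the atoms of $\gamma_\lambda(u,v)$, using fresh constants for the quantified variables.

Item 3 is immediate from these definitions. Item 2 holds because each $\gamma_\lambda$ is connected.

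For item 1, every edge of $G$ clearly occurs in $\mathit{view}(\mathit{db}(G))$. Conversely, the strongly connected components of $\mathit{db}(G)$ are the inserted cycles of odd prime length and, for each vertex of $G$, a star of 2-cycles centered at that vertex. A closed walk in a star has even length. A closed walk in a $p$-cycle has length divisible by $p$.

Hence any match of $\gamma_\lambda$ sends $z_1,\dots,z_p$ around the cycle inserted for some $\lambda$-edge $(u,v)$, and sends $x$ and $y$ into stars. Only the first two vertices of that cycle have edges into stars. Since $p\ge3$, they must be the images of $z_1$ and $z_2$, in this order. So $(x,y)$ is sent to $(u,v)$. ∎

*Proof of Lemma 3.* Datalog can define the edges of $\mathit{view}(D)$. It can also define edges with a new label $\diamond$ between all pairs of constants of $D$. For a context-free language without the empty word, the existence of a walk labeled by one of its words is then definable in Datalog. To see this, take a grammar without empty productions, and turn each production $U\to U_1\cdots U_k$ into the rule
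$$U(x_0,x_k)\leftarrow U_1(x_0,x_1),\dots,U_k(x_{k-1},x_k).$$
Finally, derive $\mathit{Goal}$ from any fact for the start symbol.

The first five KBs arise in this way from the following languages:
$$\begin{aligned}
L_r(X):&\quad\{a_rb^ma_r:m\in X\},\\
\mathit{Run}:&\quad c\Sigma^*c,\\
\mathit{Extra}:&\quad c\Sigma^*c\ \cup\ \{a_0b^ma_0\diamond a_0b^na_0:m\ne n\},\\
\mathit{Next}_r:&\quad\{a_0b^ma_0\diamond a_0b^{m+1}a_0:m\equiv r\ (\mathrm{mod}\ 2)\},\\
\mathit{Bad}_r:&\quad\{a_rb^ma_r\diamond czc:z\in\Sigma^*\setminus V_m\}.
\end{aligned}$$
The first four are clearly context-free. For the fifth, $z\notin V_m$ holds iff $z$ is not an accepting computation of $M$, or $z$ does not begin with the initial configuration for $1^m$. The first alternative is context-free by the result of Hartmanis stated in the conventions. The second is checked by a pushdown automaton that stores $m$ on its stack.

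For $\mathit{Test}_r$, let $s=1-r$, and let $\beta$ be the third component of $G_{r,m}$, written as a rule body with fresh variables. This component does not depend on $m$. Use the rules
$$\begin{aligned}
Q(x,y)&\leftarrow a_r(x',x),\ a_s(y',y),\ a_s(y,t),\\
Q(x',y')&\leftarrow Q(x,y),\ b(x,x'),\ b(y,y'),\ a_s(y',t),\\
\mathit{Goal}&\leftarrow Q(x,y),\ a_r(x,x'),\ b(y,y'),\ b(y',y''),\ b(y'',y''),\ a_s(y'',t),\ \beta.
\end{aligned}$$
The unfolding that applies the second rule $m$ times is exactly $G_{r,m}$. So the program derives $\mathit{Goal}$ iff some $G_{r,m}$ maps to $\mathit{view}(D)$. ∎

### Proofs in Section "KRFs with One Connective"

*Proof of Lemma 4.* Let $d(0)=0$. For $x>0$, let $d(x)$ be the largest $k\le x$ for which there is some $x'<x$ with
$$x'\equiv_kx\qquad\text{and}\qquad d(z)\ge k-1\ \text{ whenever }x'<z<x.$$
The value $k=0$ always qualifies, so $d$ is total and recursive. For each $x>0$, fix a witness $x'$ for $k=d(x)$.

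*Claim 1. For every $k$, we have $d(x)\ge k$ for all but finitely many $x$.*

We use induction on $k$. The case $k=0$ is trivial. Suppose $d(z)\ge k-1$ for all $z\ge N$. Since $\equiv_k$ has finitely many classes, all but finitely many $x$ have some $y$ with $N\le y<x$ and $y\equiv_kx$. If also $x\ge k$, then $d(x)\ge k$. This proves Claim 1.

Write $U_k(y)=\{x:y\le_kx\}$. This is the intersection of those $A_e$ with $e<k$ that contain $y$, where the empty intersection is $T_0$. Hence $U_k(y)\in\mathcal R$. Fix $e$ and $s$, and put $B=A_{e,s}$ and $m=e+1$.

*Claim 2.*
$$B=\bigcup_{y\le s,\ y\in A_e}U_m(y)\ \ \cup\bigcup_{y>s,\ y\in B,\ d(y)<m}\big(T_y\cap U_{d(y)+1}(y)\big).\tag{3}$$

First fix $y\le s$ in $A_e$. We show by induction on $x$ that $y\le_mx$ implies $x\in B$.

- If $x\le s$, then $x\in A_e$, so $x\in B$.
- If $x>s$ and $d(x)\le m$, then $y$ is a witness in (2).
- If $x>s$ and $d(x)>m$, then $y\le_mx'$. By induction $x'\in B$, and $x'$ is a witness in (2).

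Next fix $y>s$ in $B$, and put $k=d(y)+1$. We show by induction on $x\ge y$ that $y\le_kx$ implies $x\in B$. This is clear for $x=y$, so let $x>y$.

- If $d(x)\le k$, then $y$ is a witness in (2).
- If $d(x)>k$, then $d(y)<d(x)-1$. By the choice of $x'$, the number $y$ does not lie strictly between $x'$ and $x$. So $x'\ge y$. We also have $y\le_kx'$. By induction $x'\in B$, and $x'$ is a witness in (2).

Thus the right side of (3) is contained in $B$.

For the other inclusion, we use induction on $x\in B$. If $x\le s$ or $d(x)<m$, then $x$ belongs to the term of (3) indexed by $x$ itself. Otherwise (2) gives some $y<x$ in $B$ with $y\le_mx$. By induction, $y$ belongs to a term of (3). That term is a set $U_k(v)$ with $k\le m$, possibly intersected with a tail, so it also contains $x$. This proves Claim 2.

By Claim 1, the union in (3) is finite. Each of its terms belongs to $\mathcal R$, and $\emptyset\in\mathcal R$. Hence $B\in\mathcal R$.

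Finally, let $s$ be so large that $d(x)\ge m$ for all $x>s$. The second union in (3) is then empty, and the first is contained in $A_e$. So $B\subseteq A_e$. Conversely, if $x>s$ and $x\in A_e$, then $x'\equiv_mx$ gives $x'\in A_e$. By induction $x'\in B$, and (2) gives $x\in B$. Therefore $B=A_e$. ∎
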